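# Tight Bounds for Wireless Network Stability with Mean Power and Carrier Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ásgeirsson, Halldórsson and Mitra gave a distributed algorithm that stabilizes a wireless network in the physical (SINR) model using mean power, acknowledgments and carrier sense. The best known bound on its efficiency, measured against arbitrary power control, is $\Omega(1/(\log n\log\log\Delta))$. Here $n$ is the number of links and $\Delta$ bounds the ratio of their lengths. We determine how far this can be improved.

Consider planar networks with path-loss exponent above 2 and $3\log\log n\le\log\log\Delta\le n^{1/20}$. Suppose that only senders transmit, always at mean power, and that they learn about the network only from acknowledgments and carrier sense (silence detection and a power threshold). If expected queues must stay below $\sqrt n$, the best possible efficiency is
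$$\Theta\!\left(\frac{\log\log\log\Delta}{\log n\cdot\log\log\Delta}\right).$$
The impossibility result holds on a line and allows unlimited memory and computation. The matching algorithm has expected queues polynomial in $\log n$ and $\log\log\Delta$.

## 1. Introduction

We ask how much traffic a wireless network can carry when its links have to schedule themselves. Packets arrive at random at the senders, and simultaneous transmissions interfere according to the SINR model. An algorithm is stable if its queues stay bounded. Its efficiency is the fraction of the throughput region of Tassiulas and Ephremides [15] on which it is stable.

Ásgeirsson, Halldórsson and Mitra [2] showed that little coordination is needed. In their algorithm, a link sets its power from its own length and transmits at random until it is acknowledged. Carrier sense tells it when a batch of packets has been cleared. Against a scheduler that may choose all powers, the best known analysis [7] loses two factors: $\log\log\Delta$ for setting powers by length, and $\log n$ for random access.

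Each factor has its own bad examples. These do not show that the two must be multiplied. They also leave open whether a better protocol could avoid the second factor, by learning from its collisions or by using carrier sense as a network-wide communication channel.

We show that the factors multiply, except for a saving of exactly $\log\log\log\Delta$. This holds for mean power protocols in the plane that rely on acknowledgments and carrier sense and keep their queues well below $n$, in the parameter range given in the abstract. For example, when $\log\log\Delta=\Theta(\log n)$, the algorithm of [2] has efficiency $\Omega(1/\log^2 n)$, and the optimum is $\Theta(\log\log n/\log^2 n)$.

The negative result uses a network in which interference travels in one direction only, so that a link never learns whom it is blocking. The network contains so many copies of one structure that a global channel cannot coordinate them in time.

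The positive result changes the measure of progress. Earlier analyses count the remaining packets. We weight each packet by how close it is to a crowd of others. Half of the weight turns out to lie on packets whose contention from shorter links is asymptotically below the usual bound. To exploit this, our algorithm compares the sensed power with a threshold, whereas that of [2] only detects silence.

Sections 2 and 3 contain the model, the results and earlier work. Section 4 constructs the hard network, and Section 5 gives the matching algorithm. Section 6 discusses stronger kinds of feedback.

## 2. Model and Preliminaries

Logarithms are to base 2. Hidden constants may depend on the parameters $\alpha,\beta,\tau,\varepsilon$ introduced below.

*The SINR Model.* A network consists of $n$ links in the Euclidean plane. The *endpoints* of a link $v$ are its sender $s_v$ and its receiver $r_v$. Its length $\ell_v=d(s_v,r_v)$ lies in $[1,\Delta]$. Throughout,
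$$K=\lceil\log\log\Delta\rceil .$$
If $v$ uses power $P_v$, its *signal* is $\sigma_v=P_v/\ell_v^\alpha$, where $\alpha>0$ is the path-loss exponent. When a set $S$ of links transmits, $w\in S$ succeeds if and only if
$$\sigma_w\ \ge\ \beta\Big(N+\sum_{v\in S\setminus\{w\}}\frac{P_v}{d(s_v,r_w)^\alpha}\Big),$$
where $\beta\ge1$, and $N\ge0$ is the noise. The set is *feasible* if all its links succeed. A success delivers at most one packet.

For $0<\tau<1$, the assignment $P^\tau$ is given by $P_v=P_0\ell_v^{\tau\alpha}$. *Mean power* is $P^{1/2}$. As usual, $P_0$ is large enough that $\sigma_v\ge2\beta N$ for all links. Thus $w$ succeeds whenever its interference is at most $\sigma_w/(2\beta)$.

*Stability and Backlog.* Queues start empty. In each slot, link $v$ receives a packet with probability $\lambda_v$, independently over slots and links.

The throughput region $\Lambda$ is the convex hull of the indicator vectors of the sets that are feasible under some power assignment. The region $\Lambda_\tau\subseteq\Lambda$ is defined in the same way from the sets that are feasible under $P^\tau$.

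**Definition 1.** The **backlog** of an algorithm is the supremum of the expected queue length, over all links and times. The algorithm is **stable** if its backlog is finite. It is **$\gamma$-efficient with backlog $Q$** if its backlog is at most $Q$ for all networks with the given $n$ and $\Delta$ and all $\lambda\in\gamma\Lambda$.

*Distributed Protocols.* We allow the primitives used in [2], together with one more.

**Definition 2.** In a **$\tau$-protocol**, all links run the same randomized program in synchronized slots. A link knows $n$, $\Delta$, the model constants and its own length, but not its position. Only senders transmit, always with power $P^\tau$, and they may do so without having a packet. In each slot, link $v$ observes its own arrivals and the following:

1. *Acknowledgment:* whether its own transmission succeeded.
2. *Silence detection:* whether any sender in the network transmitted.
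3. *Threshold sensing:* whether the total power reaching $s_v$ from other senders was at least $\sigma_v$. If so, the slot is *busy* for $v$.

A **batch $\tau$-protocol with period $\theta$** groups the arrivals of every $\theta$ slots into a batch. It serves the batches one at a time, in order, by running a $\tau$-protocol afresh on each batch until that batch is delivered.

The distributed power control algorithm of [2] is a batch $\frac12$-protocol that does not use threshold sensing.

## 3. Results and related work

We prove two main theorems.

**Theorem 1.** *Fix $\tau,\varepsilon\in(0,1)$. Let $n$ be sufficiently large, $\log\Delta\ge\log^3n$ and $K\le n^{\varepsilon/5}$. There is a network on a line and a rate vector in $\gamma\Lambda$, where*
$$\gamma=O\!\left(\frac{\log K}{K\log n}\right),$$
*for which every $\tau$-protocol has backlog greater than $n^{1-\varepsilon}$, and every batch $\tau$-protocol with period at most $n^{1-\varepsilon}$ is unstable.*

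**Theorem 2.** *Let $\alpha>2$ and $K_0\le K\le n$, where $K_0$ is a sufficiently large constant. For networks in the plane, there is a batch $\frac12$-protocol that is $\Omega\big(\frac{\log K}{K\log n}\big)$-efficient with backlog $O(K^9\log^2n)$.*

Taking $\varepsilon=1/2$ gives the tight bound in the abstract. The simplest case of our construction also applies when the optimum must use the same fixed powers.

**Theorem 3.** *Under the hypotheses of Thm. 1, its conclusions also hold for a network on a line and a rate vector in $\gamma\Lambda_\tau$, where $\gamma=O(1/\log n)$.*

The efficiencies proved in [2], using the random access algorithm of [13], are $\Omega(1/\log^2n)$ for fixed length-monotone sub-linear powers and $\Omega(1/(\log n(\log n+K)))$ against power control. For $P^\tau$, Halldórsson, Holzer, Mitra and Wattenhofer [7] improved these to $\Omega(1/\log n)$ and $\Omega(1/(K\log n))$. Kesselheim [12] also obtained the latter bound for mean power in fading metrics. Thm. 3 matches the first bound, and Thm. 2 improves the second. One might have expected the full product to be necessary, since the competitive ratio for online coloring of $d$-inductive graphs is $\Theta(d\log n)$ [11].

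The closest negative results are due to Halldórsson and Tonoyan [10]. They proved that first-fit scheduling loses a factor $\Omega(\log n)$, and that random access loses $\Omega(\log n/\log\log n)$ when all links follow one fixed sequence of probabilities. These bounds concern particular algorithms and contain no factor $K$. The same paper gives $O(K)$-approximations for scheduling and weighted capacity in the plane, using $P^\tau$ with $2/\alpha<\tau<1$.

The $\Omega(\log n)$ bound of [8] covers general distributed algorithms, but it is a cost of breaking symmetry and does not limit throughput. The lower bound of [12] requires the absence of a global clock. In a different feedback model, and without our restriction on backlog, distributed algorithms can approach full throughput [3].

Several of our ingredients are known. Trees of links in which children jam their parents appear in [10], following the online coloring construction of [5]. Chains of links that cost a factor $K$ under oblivious power appear in [4, 6]. Our algorithm uses the batching framework of [2], a notion of sparsity similar to that of [9], and standard fingerprinting modulo primes. Its analysis uses randomly shifted grids, as in [1].

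## 4. Main Construction

We describe a forest, realize its vertices as links on a line, and then bound what any protocol can deliver.

### 4.1. The network

Let $m$ be a positive integer with $6m^2\le n^{\varepsilon/2}$. We define rooted trees $\mathcal T_1,\mathcal T_2,\dots$ recursively. The tree $\mathcal T_j$ has a *spine* $w_1,\dots,w_m$, in which $w_m$ is the root and $w_i$ is a child of $w_{i+1}$. In addition, for every $j'<j$, each spine vertex has as children the roots of $m2^{j-j'}$ copies of $\mathcal T_{j'}$. All these copies are disjoint.

By induction $|\mathcal T_j|\le(6m^2)^j$, since
$$|\mathcal T_j|\le m+m^2(6m^2)^j\sum_{i\ge1}(3m^2)^{-i}\le m+\tfrac12(6m^2)^j .$$
Let
$$k=\left\lfloor\frac{\varepsilon\log n}{2\log(6m^2)}\right\rfloor\ge 1 .$$
A *group* consists of one copy of each of $\mathcal T_1,\dots,\mathcal T_k$, so it has at most $2n^{\varepsilon/2}$ vertices. Our forest consists of $M=\lfloor n^{1-\varepsilon/2}/2\rfloor$ groups, padded with isolated vertices to size $n$. The $Mmk$ vertices on the spines that contain the roots of the groups are the *top links*.

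We say that $v$ *jams* $w$ if, for some child $c$ of $w$, either $v=c$ or $v$ lies below $c$ on the same spine. So a vertex is jammed by the lower part of its own spine and by the spines of the copies attached to it.

Let $B=\lceil3/(1-\tau)\rceil$, and let $G$ be a sufficiently large constant power of $n$. If $w$ is the $i$-th spine vertex of a copy of $\mathcal T_j$, set
$$z_w=jB^{m+1},\qquad x_w=z_w+B^i .$$
Padding vertices have $x_w=1$. Link $w$ will have length $G^{x_w}$, so
$$\log\max_w\ell_w=O(B^m\log^2n).\tag{1}$$

For a child $c$ of $w$, define $y_c=\tau(z_c-\frac12)+(1-\tau)x_w$. Then
$$x_c+1\le y_c\le x_w-\tau .\tag{2}$$
Indeed, if $x_c=z_c+B^i$, then $x_w\ge z_c+B^{i+1}$. This gives the upper bound, and also $y_c-z_c\ge3B^i-\frac12\ge B^i+1$. For each root $c$ of the forest, let $y_c=1+\max_wx_w$.

Place the receiver of the $i$-th root $c$ at $iG^{y_c}$. Once $r_w$ is placed, put $s_w=r_w-G^{x_w}$, and put the receiver of the $i$-th child $c$ of $w$ at $r_w+iG^{y_c}$.

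**Lemma 4.** *For large $n$, the following hold.*

*(a) Under $P^\tau$, if $v$ jams $w$, the power from $v$ at $r_w$ exceeds $n\sigma_w$. In every other case, the power from a link $v\ne w$ at an endpoint of $w$ is at most $\sigma_w/n^2$.*

*(b) The whole network is feasible under some power assignment.*

*Proof.* All endpoints in the subtree of $w$ lie within $G^{x_w}$ of $r_w$. This follows by induction from Eqn. 2, because $2nG^{x_w-\tau}\le G^{x_w}$. We obtain two distance estimates.

- If $c$ is a child of $w$, every endpoint in the subtree of $c$ is at distance between $G^{y_c}/2$ and $2nG^{y_c}$ from $r_w$. It lies to the right of $r_w$, so it is at least $G^{x_w}$ from $s_w$.
- If $c\ne c'$ are siblings or are both roots, their subtrees are at least $G^y/4$ apart, where $y=\max(y_c,y_{c'})$. This is because $y_c-y_{c'}$ is an integer multiple of $\tau$, which gives $|r_c-r_{c'}|\ge G^y/2$.

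Let $\delta_v$ be the depth of $v$. For (b) we use powers $P^*_v$ proportional to $G^{\alpha(x_v+\delta_v/2)}$, scaled so that all signals are at least $2\beta N$. Note that $x_v+\delta_v/2$ decreases from parent to child.

The power from $v$ at a point $p$, divided by $\sigma_w$, has the form $(G^e/d(s_v,p))^\alpha$. The exponent is
$$e=\tau x_v+(1-\tau)x_w\ \text{ under }P^\tau,\qquad e=x_v+\tfrac12(\delta_v-\delta_w)\ \text{ under }P^* .$$

Suppose $v$ is in the subtree of a child $c$ of $w$. Under $P^\tau$ we have $e-y_c=\tau(x_v-z_c+\frac12)$. Here $x_v>z_c$ if $v$ jams $w$, and $x_v\le z_c-1$ otherwise. Under $P^*$ we have $e\le x_c+\frac12\le y_c-\frac12$.

If neither link is below the other, they lie in subtrees of some $c,c'$ as in the second estimate. Then $e\le y-1$ under both assignments.

The remaining cases follow directly from the first estimate. Altogether, $G^e/d(s_v,p)$ is bounded as follows.

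| Position of $v$ | Point $p$ | Under $P^\tau$ | Under $P^*$ |
|---|---|---|---|
| jams $w$ | $r_w$ | $\ge G^{\tau/2}/(2n)$ | $\le2G^{-1/2}$ |
| below $w$, does not jam it | $r_w$ | $\le2G^{-\tau/2}$ | $\le2G^{-1/2}$ |
| below $w$ | $s_w$ | $\le G^{-\tau}$ | not needed |
| above $w$ | $s_w$ or $r_w$ | $\le G^{-(1-\tau)}$ | $\le G^{-1/2}$ |
| neither | $s_w$ or $r_w$ | $\le4/G$ | $\le4/G$ |

Part (a) follows from the choice of $G$. Under $P^*$, each link $w$ has interference at most $\sigma_w/n\le\sigma_w/(2\beta)$, which proves (b). ∎

Thus, under $P^\tau$, a transmission succeeds exactly when no link that jams it transmits. Moreover, no slot is ever busy.

### 4.2. Bounding the throughput

The *private input* of a link consists of its random bits and its packets.

**Lemma 5.** *Suppose that the private inputs are independent and identically distributed, and let $1\le T\le M/k^2$. Under any $\tau$-protocol, with probability at least $1-e^{-M/k^2}$, the top links have at most $4MT$ successes in the first $T$ slots.*

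*Proof.* Fix a string $\xi\in\{0,1\}^T$. In the *$\xi$-execution*, silence detection reports $\xi_t$ in slot $t$, whether or not that is true. Extend the program arbitrarily to any impossible histories that this creates.

By Lemma 4, the behavior of a copy of $\mathcal T_j$ in the $\xi$-execution is a function of the private inputs inside that copy. It is the same function for every copy. So all copies of $\mathcal T_j$ behave identically in distribution, and disjoint copies are independent.

**Claim 6.** *In each slot of the $\xi$-execution, the top links of a group have at most 3 successes in expectation.*

*Proof.* Let $p_j$ be the probability that some link on the spine of a copy of $\mathcal T_j$ transmits in this slot. Let $f_j$ be the expected number of successes on that spine. Only the lowest transmitting link of a spine can succeed, so $f_j\le p_j$.

A spine link can succeed only if the spines of all copies attached to it are silent. Writing $u_j=\sum_{i<j}2^{j-i}p_i$, we get
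$$f_j\le m\prod_{i<j}(1-p_i)^{m2^{j-i}}\le me^{-mu_j}.$$
We have $u_1=0$ and $u_{j+1}\ge2u_j$. Let $J\le k$ be the largest index with $u_J<1$. Then
$$\sum_{j\le J}f_j\le u_J/2+p_J<3/2 .$$
For $j>J$ we have $u_j\ge2^{j-J-1}\ge j-J$. Also, $me^{-mu}\le e^{-u}$ for $u\ge1$. Hence $\sum_{j>J}f_j\le\sum_{i\ge1}e^{-i}<1$. ∎

Over $T$ slots, the numbers of top successes in the $M$ groups are independent, lie in $[0,kT]$, and have mean at most $3T$. By Hoeffding's inequality, their sum exceeds $4MT$ with probability at most $e^{-2M/k^2}$.

For every choice of private inputs, the real execution coincides with the $\xi$-execution for some $\xi$. A union bound therefore gives failure probability at most $2^Te^{-2M/k^2}\le e^{-M/k^2}$. ∎

*Proof of Thm. 1.* Take $m=\lfloor K/(4\log B)\rfloor$. For large $n$ we have $1\le m\le K/8$, so $6m^2\le n^{\varepsilon/2}$. Since $B^m\le(2\log\Delta)^{1/4}$ and $\log^2n\le(\log\Delta)^{2/3}$, Eqn. 1 shows that all lengths lie in $[1,\Delta]$.

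Give every link the arrival rate
$$\gamma=\frac{12}{mk}=O\!\left(\frac{\log K}{K\log n}\right).$$
By Lemma 4(b), this rate vector is in $\gamma\Lambda$.

Let $T=\lfloor M/k^2\rfloor$. In $T$ slots, the top links receive $12MT$ packets in expectation. By Lemma 5, they deliver at most $4MT+e^{-M/k^2}MkT\le5MT$ in expectation. Some top link therefore has expected queue length at least
$$\frac{7T}{mk}=\Omega\!\left(\frac{n^{1-\varepsilon/2-\varepsilon/5}}{\log^3n}\right),$$
which exceeds $n^{1-\varepsilon}$ for large $n$.

Now consider a batch protocol with period $\theta\le n^{1-\varepsilon}$, so that $2\theta\le M/k^2$. The number of packets of a batch on top links is binomial with mean $12M\theta$, and exceeds $8M\theta$ with probability $1-o(1)$. By Lemma 5, the batch then needs more than $2\theta$ slots, except with probability $o(1)$.

The service times of the batches are thus i.i.d. with mean at least $3\theta/2$, while a batch arrives every $\theta$ slots. By the law of large numbers, the queues grow linearly with time. ∎

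### 4.3. Implications for fixed power

*Proof of Thm. 3.* Take $m=1$, so that $k=\Theta(\log n)$. Each link is now jammed only by its children. By Lemma 4(a), the links of even depth are feasible under $P^\tau$, and so are those of odd depth. The vector with all rates equal to $12/k$ is therefore in $(24/k)\Lambda_\tau$. The rest of the proof of Thm. 1 applies unchanged. ∎

## 5. A Matching Algorithm

We now use mean power, with $\alpha>2$ and $K_0\le K\le n$. The notation of Section 4 is no longer in force. Set
$$A=\lceil600K/\ln K\rceil,\qquad \chi=K^8+\lceil7\log n\rceil .$$
Batches will have local density at most $\chi$. We will clear a batch in $O(\log n)$ rounds of $O(A\chi)$ slots each, where the usual analysis needs rounds of order $K\chi$.

### 5.1. Sparse batches

A packet inherits the endpoints and length of its link.

**Definition 3.** A set of packets or links is **$\chi$-sparse** if, for every $\rho>0$, each closed disc of radius $\rho$ contains an endpoint of at most $\chi$ members of length at least $\rho$.

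**Lemma 7.** *There is a constant $c_1$ such that, if $\lambda\in\gamma\Lambda$ and $\gamma\theta\le\chi/(6c_1)$, the arrivals of $\theta$ slots are $\chi$-sparse with probability at least $1-n^{-6}$.*

*Proof.* Take a set that is feasible under some powers, a disc of radius $\rho$, and the links of the set that have length at least $\rho$.

Among those with sender in the disc, let $w$ have the least power. Every other such link $v$ has $d(s_v,r_w)\le3\ell_w$, and so causes interference at least $3^{-\alpha}\sigma_w$. Among those with receiver in the disc, let $w$ have the least signal. Now $d(s_v,r_w)\le3\ell_v$ gives the same bound. Feasible sets are therefore $2(1+3^\alpha)$-sparse.

Let $d(v,w)$ be the least distance between an endpoint of $v$ and an endpoint of $w$. Define
$$L_v=\{w:\ \ell_w\ge\ell_v,\ d(v,w)\le2\ell_v\}.$$
Covering by $O(1)$ discs of radius $\ell_v$ shows that a feasible set has at most $c_1=O(1)$ links in $L_v$. So $L_v$ receives at most $\chi/6$ packets in expectation. By the Chernoff bound, it receives more than $\chi$ with probability at most $2^{-\chi}\le n^{-7}$.

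The packets counted by any disc in Definition 3 all belong to $L_v$, where $v$ is the shortest of them. A union bound over the $n$ links completes the proof. ∎

Until Section 5.4, $R$ is a fixed $\chi$-sparse set of packets. Order it by length, breaking ties arbitrarily, and write $v\prec w$ if $v$ comes first. Define
$$b(v,w)=\min\Big\{1,\big(\sqrt{\ell_v\ell_w}/d(v,w)\big)^\alpha\Big\}.$$
For $v\prec w$, let $h=\log(\ell_w/\ell_v)$. We call $v$ and $w$ *partners* if
$$h\ge8\log K\quad\text{and}\quad d(v,w)\le2^{3h/4}\ell_v .$$
Their *rank* is $\kappa(v,w)=\lfloor\log h\rfloor\le K$.

**Lemma 8.** *For each $v\in R$:*

*(a) $v$ has at most $6\chi$ longer partners of each rank;*

*(b) the sum of $b(v,w)$ over all non-partners $w\succ v$ is $O(\chi\log K)$.*

*In particular, $\sum_{w\succ v}b(v,w)=O(K\chi)$.*

*Proof.* (a) Partners with $h\in[H,4H/3]$ have length at least $2^H\ell_v$, and have an endpoint within $2^H\ell_v$ of an endpoint of $v$. There are at most $2\chi$ of them. Three such intervals cover a rank.

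(b) Consider the non-partners with $i\le h<i+1$, and let $\rho=2^i\ell_v$. By sparsity, $O(4^j\chi)$ of them lie within $2^j\rho$ of $v$, for each $j\ge0$.

Those at distance in $(2^{j-1}\rho,2^j\rho]$, where $j\ge1$, have $b(v,w)=O(2^{-i\alpha/2-j\alpha})$. As $\alpha>2$, they contribute $O(2^{-i\alpha/2}\chi)$ in total over all $j$.

The $O(\chi)$ non-partners within distance $\rho$ contribute at most 1 each. If $i\ge8\log K$, they have $d(v,w)>2^{3h/4}\ell_v$ and contribute at most $2^{-i\alpha/4}$ each. Summing over $i$ proves (b). ∎

### 5.2. Weighting the packets

Call $w\in R$ *light* if $\sum_{v\prec w}b(v,w)\le5A\chi$, and *heavy* otherwise. Lemma 8 bounds the average of this sum only by $O(K\chi)$, so it allows most packets to be heavy. We construct weights under which the light packets are nevertheless a majority.

For each integer $j\ge0$, we define a random partition, which is used only in the analysis. Choose a uniformly random residue class modulo $2^j$, and call its members *cuts*. Let $I=2^K+2^j$. Independently, take the nested square grids of sides $2^i$, $|i|\le I$, and shift them all by one uniformly random vector in $[0,2^I)^2$. For a fixed disc of radius $\rho$,
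$$\Pr(\text{the disc is not inside one grid square of side }2^i)\le4\rho/2^i.\tag{3}$$

The *level* of $v$ is $x_v=\lfloor\log\ell_v\rfloor$. Let $\bar x_v$ be the least cut greater than $x_v$, so that $\bar x_v-x_v$ is uniform on $\{1,\dots,2^j\}$. The *cell* of $v$ is the grid square of side $2^{\bar x_v}$ that contains $s_v$. A square is *crowded* if it is the cell of at least $8\chi$ packets of $R$. Let $\phi_j(v)$ be the probability that the cell of $v$ is crowded.

Put $q=K^{-1/(2K)}$ and $\mu=1-q$. Then $\frac{\ln K}{4K}\le\mu\le\frac{\ln K}{2K}$, so $A\mu\ge150$. We may assume that $q^6\ge\frac12$. Define
$$\omega(v)=q^K+\mu\sum_{j\ge0}q^j\phi_j(v),\qquad \Phi(R)=\sum_{v\in R}\omega(v).$$
We have $K^{-1/2}\le\omega(v)\le2$. Removing packets from $R$ never increases the weight of a remaining packet.

**Lemma 9.** *The light packets have total weight at least $\Phi(R)/2$.*

*Proof.* Let $R^*$ be the set of packets with at least $4A\chi$ shorter partners. For $w\in R^*$, let $\kappa_w$ be a median of their ranks. Thus at least $2A\chi$ of them have rank at most $\kappa_w$, and at least $2A\chi$ have rank at least $\kappa_w$.

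We split the weight of $w$ near the scale $\kappa_w$. The larger scales are charged to its partners, using the first claim below. The smaller scales are charged to the packets in its cell, using the second.

**Claim 10.** *For each $v\in R$, the sum of $q^{\kappa(v,w)}$ over the longer partners $w$ of $v$ is at most $8\chi+24\chi\,\omega(v)/\mu$.*

*Proof.* We may assume that $v$ has at least $8\chi$ longer partners. Let $\kappa$ be the least integer such that at least $8\chi$ of them have rank at most $\kappa$. By Lemma 8(a), the sum is at most $8\chi+6\chi q^\kappa/\mu$. It remains to show that $\omega(v)\ge q^\kappa/4$.

Let $H=2^{\kappa+1}$. The longer partners of rank at most $\kappa$ have levels in $[x_v,x_v+H]$. Their senders are within $3\cdot2^H\ell_v<2^{x_v+H+3}$ of $s_v$.

Let $j\ge\kappa+6$, so that $2^j\ge32H$. With probability at least $3/4$ we have $\bar x_v>x_v+H+8$. Given this, Eqn. 3 shows that all these partners share the cell of $v$ with probability at least $15/16$. Hence $\phi_j(v)\ge\frac12$ for all $j\ge\kappa+6$, and $\omega(v)\ge q^{\kappa+6}/2\ge q^\kappa/4$. ∎

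**Claim 11.** *Let $R_j=\{w\in R^*:\kappa_w\ge j+3\}$. Then*
$$\sum_{w\in R_j}\phi_j(w)\le\frac18\sum_{v\in R}\phi_j(v)+|R|\Big(\frac2A+\frac8K+\frac4{2^j}\Big).$$

*Proof.* Let $h_0=\max(2^{j+3},8\log K)$. Each $w\in R_j$ has at least $2A\chi$ shorter partners with $h\ge h_0$. The sender of such a partner $v$ lies within $d(v,w)+\ell_v\le2^{1-h_0/4}\ell_w$ of an endpoint of $w$. So some disc $D_w$ of this radius, centered at an endpoint of $w$, contains the senders of at least $A\chi$ packets. Fix $D_w$ before choosing the partition.

The grid squares of side $2^i$, where $i$ is a cut, form a forest under inclusion. The children of the cell of $w$ have side $2^{\bar x_w-2^j}$, which lies between $2^{-2^j}\ell_w$ and $\ell_w$. Call $w\in R_j$ *regular* if $D_w$ lies inside one of these children, and denote that child by $Z_w$.

If $w$ is not regular, then either $D_w$ is split by the grid of the children, or $r_w$ lies outside the cell of $w$. By Eqn. 3, the first event has probability at most
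$$8\cdot2^{2^j-h_0/4}\le8\cdot2^{-h_0/8}\le8/K .$$
Both endpoints of $w$ lie in a disc of radius $\ell_w/2$, so the second has probability at most
$$2^{-j}\sum_{i\ge1}2\ell_w/2^{x_w+i}\le4/2^j .$$
This accounts for the last two terms of the claim.

Now fix the partition. Call a square of the forest *full* if it contains the senders of at least $A\chi$ packets. The full squares form a finite forest, closed under taking parents. Its leaves are disjoint, so there are at most $|R|/(A\chi)$ of them. It follows that at most $2|R|/(A\chi)$ full squares have a full sibling.

Each $Z_w$ is full, contains an endpoint of $w$, and has side at most $\ell_w$. By sparsity, a given square equals $Z_w$ for at most $\chi$ packets $w$. So at most $2|R|/A$ regular packets have a square $Z_w$ with a full sibling.

For every other regular packet, $Z_w$ is the only full child of its cell. Each cell has at most $\chi$ such packets. If the cell is crowded, they are at most one eighth of its packets. Summing over the crowded cells and taking expectations proves the claim. ∎

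Writing $\Phi=\Phi(R)$, we obtain
$$\begin{aligned}
\sum_{w\in R^*}\omega(w)
&\overset{1}{\le}3\sum_{w\in R^*}q^{\kappa_w}+\mu\sum_{j\ge0}q^j\sum_{w\in R_j}\phi_j(w)\\
&\overset{2}{\le}\frac3{2A\chi}\Big(8\chi|R|+\frac{24\chi\Phi}\mu\Big)+\frac\Phi8+|R|\Big(\frac2A+\frac8K+8\mu\Big)\\
&\overset{3}{\le}\frac38\Phi+O\Big(\frac{|R|\log K}K\Big).
\end{aligned}$$
The three steps are justified as follows.

1. In $\omega(w)$, the term $q^K$ and the terms with $j\ge\kappa_w-2$ add up to at most $3q^{\kappa_w}$.
2. Each $w\in R^*$ has at least $2A\chi$ shorter partners $v$ with $q^{\kappa(v,w)}\ge q^{\kappa_w}$. Sum over these pairs and apply Claim 10. For the second sum, apply Claim 11.
3. We have $36/(A\mu)\le1/4$.

A heavy packet outside $R^*$ receives more than $A\chi$ of its sum from non-partners. By Lemma 8(b), there are $O(|R|\log K/A)$ such packets, each of weight at most 2. The heavy packets therefore have total weight at most
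$$\tfrac38\Phi+O(|R|\log^2K/K).$$
Since $|R|\le\sqrt K\,\Phi$, this is at most $\Phi/2$ when $K\ge K_0$. ∎

### 5.3. Distributed implementation

A light packet can still be blocked by longer packets whose senders are near it. To prevent this, a packet sits out a round if it hears too many shorter ones. Threshold sensing does not reveal who is transmitting, so we encode lengths in the choice of slots.

For $0\le i\le K$, let $x_v^{(i)}=\lfloor x_v/2^i\rfloor$. Consider the condition
$$x_w^{(i)}\text{ is odd}\quad\text{and}\quad x_v^{(i)}=x_w^{(i)}-1 .\tag{4}$$
If $x_v<x_w$, it holds for exactly one $i$, namely the highest bit in which the levels differ. Otherwise it holds for no $i$.

Let $\pi=1/(100A\chi)$ and $F=c_2A\chi$, where $c_2$ is a sufficiently large integer constant.

> **Algorithm Round** (run for each undelivered packet $w$ of the current batch)
>
> 1. For each $i\in\{0,\dots,K\}$, each of the first $K^3$ primes $p$, and each residue $e$ modulo $p$, use one slot:
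>    - if $x_w^{(i)}\equiv e\pmod p$, transmit a probe with probability $\pi$;
>    - if $x_w^{(i)}$ is odd and $x_w^{(i)}-1\equiv e\pmod p$, listen.
> 2. The packet *passes* if fewer than $K^3/4$ of the slots in which it listened were busy.
> 3. Choose one of the next $F$ slots uniformly at random. If the packet passed, transmit it in that slot.

If several packets of one link ask to transmit in the same slot, the link transmits once. A link never probes and listens in the same slot. Step 1 takes $O(K^7\log K)$ slots, which is at most $\chi$ for $K\ge K_0$.

Say that $w$ *hears* $v$ if $d(s_v,s_w)\le\sqrt{\ell_v\ell_w}$. Under mean power, a probe from such a $v$ on another link makes the slot busy for $w$.

**Lemma 12.** *A light packet passes with probability at least $3/4$. A packet that hears at least $100A\chi$ packets of lower level passes with probability at most $1/K$.*

*Proof.* A nonzero integer of absolute value at most $2^K$ has at most $K$ prime divisors. By Eqn. 4, the number of slots in which $v$ may probe while $w$ listens is therefore at most
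$$K^3\cdot\mathbf 1[x_v<x_w]+K(K+1).$$
A slot is busy for $w$ only if the values $b(v,w)$ of the probing packets add up to at least 1. If $w$ is light, Markov's inequality and Lemma 8 bound its expected number of busy slots by
$$\pi\big(5A\chi K^3+K(K+1)\cdot O(K\chi)\big)\le0.06K^3 .$$
Here we used that $A$ exceeds any given constant when $K_0$ is large. A second application of Markov's inequality proves the first statement.

For the second, select exactly $1/\pi$ packets of lower level that $w$ hears. Suppose $n_i$ of them satisfy Eqn. 4 at index $i$. The expected number of busy slots is at least
$$K^3\sum_i\big(1-(1-\pi)^{n_i}\big)\ge K^3\sum_i\pi n_i/2=K^3/2 .$$
The slots are independent. By the Chernoff bound, $w$ passes with probability at most $e^{-K^3/16}\le1/K$. ∎

**Lemma 13.** *Round delivers each light packet with probability at least $1/2$.*

*Proof.* Let $u$ be light. For $v\ne u$, define
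$$a(v)=\min\Big\{1,\big(\sqrt{\ell_u\ell_v}/d(s_v,r_u)\big)^\alpha\Big\}\le b(u,v).$$
Another packet on the link of $u$ has $a(v)=1$. So $u$ is delivered if it passes and the values $a(v)$ of the other passing packets in its slot add up to at most $1/(2\beta)$. We show that
$$\mathbb E\Big(\sum_{v\ne u,\ v\text{ passes}}a(v)\Big)=O(A\chi).\tag{5}$$

The packets $v\prec u$ contribute at most $5A\chi$. By Lemma 8, the non-partners $v\succ u$ contribute $O(\chi\log K)$, and the longer partners with $a(v)<1/K$ contribute $O(\chi)$.

Let $U$ be the set of the remaining longer partners, so $|U|=O(K\chi)$. For $v\prec w$ in $U$,
$$d(s_v,s_w)\le d(s_v,r_u)+d(s_w,r_u)\le2K^{1/\alpha}\sqrt{\ell_u\ell_w}\le\sqrt{\ell_v\ell_w},$$
because $\ell_v\ge K^8\ell_u$. Thus each member of $U$ hears all earlier members.

A level meets at most two ranks, so it contains at most $12\chi$ members of $U$. By Lemma 12, all but the first $100A\chi+12\chi$ members pass with probability at most $1/K$. Hence $U$ contributes $O(A\chi)$, which proves Eqn. 5.

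Each other packet chooses the slot of $u$ with probability $1/F$, independently of the test. For large $c_2$, Markov's inequality shows that the sum in this slot exceeds $1/(2\beta)$ with probability at most $1/4$. Also, $u$ fails the test with probability at most $1/4$. A union bound completes the proof. ∎

### 5.4. Stability

*Proof of Thm. 2.* Let $R'$ be what remains of a $\chi$-sparse set $R$ after one round. It is again $\chi$-sparse. Since weights do not increase, Lemmas 9 and 13 give
$$\mathbb E(\Phi(R'))\le\tfrac34\Phi(R).$$
Sparsity implies $|R|\le n\chi$, and every nonempty set has $\Phi\ge K^{-1/2}$. So some packet survives $t$ rounds with probability at most $2n\chi\sqrt K(3/4)^t$. As $K\le n$, we can fix $t=O(\log n)$ so that this is at most $n^{-6}$.

Set
$$\theta=8t(\chi+F)=O(A\chi\log n),\qquad \gamma=\frac\chi{6c_1\theta}=\Omega\!\left(\frac{\log K}{K\log n}\right).$$
The protocol has period $\theta$ and runs $t$ rounds on each batch. If packets of the batch remain, each link that holds one then transmits with probability $1/n$ per step, until all are delivered. As in [2], every second slot is reserved for signaling. Links that still hold a packet of the batch transmit in it, so silence tells everyone that the batch is complete.

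Let $X$ be the service time of a batch, for rates in $\gamma\Lambda$. The rounds take at most $\theta/4$ slots, including signaling. By Lemma 7, the fallback is needed with probability at most $2n^{-6}$. It handles at most $n\theta$ packets and delivers one with probability at least $1/(en)$ per step. Given that it is needed, its duration has second moment $O(n^4\theta^2)$. Hence $\mathbb E(X)\le\theta/2$ and $\mathbb E(X^2)=O(\theta^2)$.

The batches form a single-server queue with interarrival time $\theta$ and i.i.d. service times. Starting from an empty queue, their waiting times increase stochastically to a limit $W$. Kingman's bound [14] states that
$$\mathbb E(W)\le\frac{\operatorname{Var}(X)}{2(\theta-\mathbb E(X))}=O(\theta).$$
At any time, the expected number of released but unfinished batches is at most $\sum_{i\ge0}\Pr(W+X\ge i\theta)=O(1)$, where $W$ and $X$ are independent. A link has at most $\theta$ packets in each of these batches and in the batch being collected. The backlog is therefore $O(\theta)=O(K^9\log^2n)$. ∎

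## 6. Extensions

The backlog bounds of Thms. 1 and 3 remain valid if the protocol is given any of the following.

- *More sensing.* A link may use any thresholds in $[\sigma_v/n,\,n\sigma_v]$, at both endpoints. By Lemma 4(a), the readings reveal only whether a link that jams it transmitted.
- *A controller.* Silence detection may be replaced by one bit per slot from a controller that knows everything, including future arrivals. The union bound in Lemma 5 covers all strings of bits.
- *Common information.* Links may know the network and the rates, provided that they are not told their own places in it. This is because the network does not depend on the protocol. They may also share random bits, on which we simply condition.
- *Identifiers.* Links may have distinct, adversarially assigned identifiers from $\{1,\dots,n^2\}$. Draw these independently, as part of the private inputs. They are distinct with probability at least $1/2$, so conditioning on this at most doubles the failure probability in Lemma 5. Some assignment then has the stated backlog.

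The lower bounds do not cover protocols that vary their power, let receivers transmit, decode the packets of other links, or know their coordinates. They also need $\log\Delta\ge\log^3n$, and we do not determine the optimum for smaller $\Delta$. Finally, without threshold sensing, a factor of $\log\log\log\Delta$ still separates Thm. 1 from the bound of [7, 12].
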